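# Rank Thresholds for Finite Identifiability and Convergence Rates of Latent Topic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many of the $K$ topics of a latent topic model must be linearly independent for the topics to be estimable, when the known mixing law need not be exchangeable and nothing else is assumed about the topics. For three words per document and $K\ge100$, the answer is $\lceil K/2\rceil+2$. For almost every mixing law, every topic matrix of at least this rank is finitely identifiable, repeated topics included. No mixing law has a lower threshold, except possibly by one when $K\equiv1\pmod 4$. Above the threshold there are at most two equivalent parameters, and the maximum likelihood estimator converges at the rate $n^{-1/4}$. This rate is sharp up to a second threshold $K/2+\sqrt{K/2}+O(1)$, beyond which it becomes $n^{-1/2}$. For $m\ge4$ words the critical rank is of order $K^{1/(m-2)}$.

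## 1 Introduction

Latent Dirichlet Allocation (Blei et al., 2003) and its relatives describe each document as a random blend of a few shared topics. Let $\theta$ be a $K\times V$ matrix whose rows $\theta_1,\dots,\theta_K\in\Delta^{V-1}$ are the topics, and let $\nu_0$ be a known law on $\Delta^{K-1}$. A document draws $h\sim\nu_0$ and then draws $m$ independent words from $\sum_kh_k\theta_k$. Its distribution is
$$p_{\theta,m}(v)=\mathbb E_{\nu_0}\prod_{i=1}^m\sum_{k=1}^Kh_k\theta_k(v_i),\qquad v\in[V]^m.$$
One observes $n$ independent documents. Error is measured by $d_{\mathsf W}(\theta,\theta')=\min_\pi\sum_k\|\theta_k-\theta'_{\pi(k)}\|_1$, where $\pi$ ranges over permutations.

For Dirichlet $\nu_0$ and $\operatorname{rank}\theta=K$, three words give the rate $n^{-1/2}$ (Anandkumar et al., 2012, 2014). Wang (2019) allowed a general exchangeable $\nu_0$ and proposed a picture for degenerate topics: finitely many parameters share a document distribution, and the maximum likelihood estimator (MLE) approaches one of them at the rate $n^{-1/4}$. Under exchangeability, however, this picture already fails for three words at rank $K-2$ (Example 1).

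That failure comes from the symmetry of $\nu_0$, which suggests a question. *How much rank deficiency can the model tolerate under a typical mixing law, and under the best one?* We want guarantees for all topic matrices of a given rank, with no condition of separation or general position.

Put $R_*=\lceil K/2\rceil+2$. For $m=3$ and $K\ge100$ we prove the following.

| Rank $R$ of $\theta$ | Conclusion | Mixing laws |
|---|---|---|
| $2\le R<R_*$ | some $\theta$ has infinitely many equivalents | all, with one caveat in Theorem 2 |
| $R=R_*$ | every class has at most 12 members | almost all |
| $R>R_*$ | at most 2 members, rate $n^{-1/4}$ | almost all |
| $R\ge K/2+\sqrt{K/2}+3/2$ | unique parameter, rate $n^{-1/2}$ | almost all |

So Wang's picture is correct for typical laws once slightly more than half of the topics are independent. The threshold in the last row is sharp up to an additive constant of 3.

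The proofs turn the problem into one about restrictions of a cubic form to subspaces. Dimension counts show that equivalent parameters differ by a matrix of rank at most two, and such differences can be analyzed directly. For the converse we show that every real cubic form has a circle of symmetries on a subspace of about half the ambient dimension. The exact dimension comes from evaluating a Stiefel–Whitney class as a triangular determinant.

### 1.1 Related work

Finite identifiability, the first-order criterion and the loss used here are taken from Wang (2019). We use none of that paper's results. Example 1 shows that its Lemma 6, which asserts finite identifiability for all $m\ge2$, fails when $K>m$. The gap is in its Lemma 5, where a linear term that vanishes in one direction is treated as vanishing in all directions.

Guarantees for arbitrary dependent topics are known for Dirichlet laws. Do et al. (2025) reduce that case to mixtures of product distributions and identify distinct topics from $2K-1$ words. Nguyen and Ho (2026) use $2K$ words, allow an unknown concentration, and determine how the error grows as topics approach one another.

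With three words, the same reduction allows the use of Kruskal's (1977) theorem. It requires *every* set of $\lceil(2K+2)/3\rceil$ topics to be independent, which one repeated topic violates. Other work treats generic or structured topics (Allman et al., 2009; Anandkumar et al., 2015). We instead take the mixing law to be generic and the topics to be arbitrary. We know of no earlier rank threshold in this setting.

Recovering a linear map from the laws of its input and output is also the subject of unlinked regression. Balabdaoui et al. (2025) study its identifiability, mainly for independent covariates. The rate $n^{-1/4}$ for mixtures goes back to Chen (1995).

Several tools are borrowed. Dimension counts that cover all signals at once are familiar from phase retrieval (Balan et al., 2006). Topological searches for symmetric sections of a polynomial go back to Gromov, Milman and Makeev; see Dol'nikov and Karasev (2011). Those works make the polynomial round or zero on a small subspace, whereas we need a single circle of symmetries on as large a subspace as possible. Our test for the rate $n^{-1/4}$ is that of second-order rigidity (Connelly and Whiteley, 1996).

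### 1.2 Limitations and future directions

The positive results say nothing about a prescribed low-dimensional family of laws. Exchangeable laws are exceptional, and the logistic-normal case remains open. The constants in the rates depend on $\nu_0$, $K$ and $V$, and we give no efficient algorithm. The bound $K\ge100$ is not optimized.

Three further points are left undecided: the rate at the single rank $R_*$, whether some law lowers the threshold by one when $K\equiv1\pmod4$, and the leading constant for $m\ge4$.

### 1.3 Additional notations

We write $\Theta$ for the set of all topic matrices and $\sigma_R(\theta)$ for the $R$th largest singular value. We call $\theta$ *positive* if all its entries are. The Euclidean norm is $|\cdot|$ and the all-ones vector is $\mathbf 1$. A cubic form $T(x)$ is identified with its symmetric trilinear form $T(x,y,z)$, extended complex-linearly. For a vector $y$ and a linear form $\ell$, the map $u\mapsto\ell(u)y$ is written $y\ell$.

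## 2 Main results

### 2.1 Mixing laws and finite identifiability

**Definition 1.** The *class* of $\theta$ is $[\theta]=\{\theta'\in\Theta:p_{\theta',m}=p_{\theta,m}\}$. Its members are counted as matrices, so relabellings count separately. We call $\theta$ *finitely identifiable* if $[\theta]$ is finite. We call it *first-order identifiable* if $\frac{\mathrm d}{\mathrm dt}p_{\theta+t\delta,m}|_{t=0}\ne0$ for every nonzero $\delta$ with zero row sums.

The last condition is $\mathfrak d_{m,1}(\theta)>0$ in Wang's notation.

**Example 1.** Let $\nu_0$ be exchangeable and $K>m$. Take $\theta_k=\theta_0+x_kw$ for $k\le m+1$, where $\theta_0$ is positive, $w\ne0$ sums to zero, and the numbers $x_k$ are small and distinct. Each probability $p_{\theta,m}(v)$ is a symmetric polynomial of degree at most $m$ in the $x_k$. It therefore depends only on their first $m$ elementary symmetric functions.

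Perturbing the constant term of $\prod_k(t-x_k)$ now gives a curve of equivalent parameters. If the remaining topics are independent, the rank is $K-m+1$.

The model depends on $\nu_0$ only through $\mathbb E h^{\otimes m}$. These tensors fill a convex body $\mathcal M$ in the affine space of symmetric tensors whose entries sum to one.

**Definition 2.** A property holds for *almost every law* if it holds whenever $\mathbb Eh^{\otimes m}$ avoids a fixed Lebesgue-null subset of $\mathcal M$. It holds for *an open set of laws* if it holds whenever $\mathbb Eh^{\otimes m}$ lies in a fixed nonempty open subset of $\mathcal M$.

**Example 2.** Fix a Dirichlet parameter $\alpha$ and consider the mixtures $\sum_\beta w_\beta\operatorname{Dir}(\alpha+\beta)$, over multi-indices with $|\beta|=m$. The map from $w$ to the moment tensor is an affine isomorphism, because the monomials $h^\beta$ have a nonsingular Gram matrix under $\operatorname{Dir}(\alpha)$. Our positive results thus hold for almost every $w$. The law $\operatorname{Dir}(\alpha)$ belongs to this family, so they cover arbitrarily small perturbations of it.

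### 2.2 The critical rank

#### 2.2.1 Three words per document

**Theorem 1.** Let $m=3$ and $K\ge100$. For almost every law, the following hold for all $V$ and all $\theta\in\Theta$, where $R=\operatorname{rank}\theta$.

1. If $R\ge R_*$, then $[\theta]$ has at most 12 members.
2. If $R>R_*$, then $[\theta]$ has at most 2 members.
3. If $2R\ge K+\sqrt{2K}+3$, then $[\theta]=\{\theta\}$ and $\theta$ is first-order identifiable.

**Theorem 2.** Let $m=3$, $K\ge100$ and $2\le R\le V$.

1. If $R<R_*$, then for every law some positive $\theta$ of rank $R$ has an infinite class. In the single case $K\equiv1\pmod4$, $R=R_*-1$, we assert this only for an open set of laws.
2. If $2R\le K+\sqrt{2K}-3$, then for an open set of laws some positive $\theta$ of rank $R$ is not first-order identifiable.

**Remark 1.** For every $K\ge100$, therefore, $R_*$ is exactly the least rank that guarantees finite identifiability for almost every law. When $K=200$, the ranks 102, 103 and 112 suffice for the three parts of Theorem 1. At rank 101 every law fails, while exchangeable laws already fail at rank 198.

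#### 2.2.2 Longer documents

**Theorem 3.** Let $m\ge4$ and $2\le R\le\min(K,V)$.

1. Suppose $\binom{R+m-3}{m-1}\ge R(K-1)$. For almost every law, every $\theta$ of rank at least $R$ has $[\theta]=\{\theta\}$ and is first-order identifiable.
2. Suppose $R\le r+1$ for an even $r\ge2$ with $K>2\binom{r+m-2}{m-2}+r$. For every law, some positive $\theta$ of rank $R$ has an infinite class.

**Remark 2.** For fixed $m$, the critical rank lies between
$$(1-o(1))\big((m-2)!\,K/2\big)^{1/(m-2)}\quad\text{and}\quad(1+o(1))\big((m-1)!\,K\big)^{1/(m-2)}.$$
A fourth word thus lowers it from about $K/2$ to about $\sqrt{6K}$ or less. For exchangeable laws it stays above $K-m+1$.

### 2.3 MLE and its convergence rate

Let $\hat\theta_n$ maximize the likelihood over all of $\Theta$, so that it uses no knowledge of the rank. Put $L(\hat\theta,\theta)=\min_{\theta'\in[\theta]}d_{\mathsf W}(\hat\theta,\theta')$.

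**Theorem 4.** The following hold for almost every law.

1. *(Above the first threshold.)* In the setting of Theorem 1(2), $L(\hat\theta_n,\theta)=O_{\mathbb P}(n^{-1/4})$.
2. *(Local minimax rate.)* In the same setting, let $\theta$ be positive, of rank less than $V$, and not first-order identifiable. Then
$$\inf_{\hat\theta}\ \sup_{\|\theta'-\theta\|_1\le n^{-1/4}}\mathbb E_{\theta'}L(\hat\theta,\theta')=\Omega(n^{-1/4}).$$
3. *(Above the second threshold.)* If $R$ satisfies the hypothesis of Theorem 1(3) or Theorem 3(1), then for every $\sigma>0$,
$$\sup_{\sigma_R(\theta)\ge\sigma}\mathbb E_\theta\|\hat\theta_n-\theta\|_1=O(n^{-1/2}).$$

Theorem 2(2) supplies parameters to which part 2 applies. Part 3 is uniform over a set that contains repeated and nearly repeated topics whenever $R<K$.

## 3 Proofs

Put $d=K-1$. If the covariance of $h$ has rank less than $d$, then $\langle y,h\rangle=0$ almost surely for some $y\ne0$. Adding small multiples of $y\ell$, with $\ell(\mathbf 1)=0$, shows that every positive $\theta$ has an infinite class. Such laws form a null set and satisfy Theorems 2(1) and 3(2), so we exclude them.

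Write $h=\mu+S\xi$, where $\xi\in\mathbb R^d$ has mean zero and identity covariance. The columns of $S$ span $\mathbf 1^\perp$, and we choose $S$ continuously in the covariance. Define
$$T_j(x)=\mathbb E\langle x,\xi\rangle^j,\qquad\text{so that }T_2(x)=|x|^2,\qquad\text{and put }T=T_3.$$
Passing from moments to central moments has Jacobian one. For fixed mean and covariance, $(T_3,\dots,T_m)$ is an invertible linear function of the higher central moments. By Fubini's theorem, a property of almost every $(T_3,\dots,T_m)$ holds for almost every law.

Encode $\theta$ by $\bar\theta=\theta^\top\mu$ and $B=S^\top\theta$. This encoding is a linear bijection. The rows of $\theta$ sum to one exactly when $\langle\bar\theta,\mathbf 1\rangle=1$ and $B\mathbf 1=0$, and then $\operatorname{rank}B=\operatorname{rank}\theta-1$.

For any linear map $B$ into $\mathbb R^d$, let $\Phi(B)=(T_j(Bu))_{j=2}^m$, a tuple of polynomials in $u$. Call $D$ a *secant* at $B$ if $\Phi(B+D)=\Phi(B)$, and a *tangent* at $B$ if $\Phi'(B)D=0$. Both properties survive restriction of $B$ and $D$ to a subspace.

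**Lemma 1.** The objects $p_{\theta,m}$ and $(\bar\theta,\Phi(B))$ are polynomial functions of each other.

*Proof.* The first $j$ words have generating polynomial
$$\sum_v p_{\theta,j}(v)u_{v_1}\cdots u_{v_j}=\mathbb E\big(\langle\bar\theta,u\rangle+\langle Bu,\xi\rangle\big)^j=\sum_{i=0}^j\binom ji\langle\bar\theta,u\rangle^{j-i}T_i(Bu).$$
For $j=1$ this is $\langle\bar\theta,u\rangle$. For $2\le j\le m$ the system is triangular in the $T_j(Bu)$. ∎

Equivalent parameters therefore correspond to secants, and directions with zero derivative correspond to tangents.

Counterexamples can be built from any injective $X:\mathbb R^{R-1}\to\mathbb R^d$. Choose a surjection $M:\mathbb R^V\to\mathbb R^{R-1}$ with $M\mathbf 1=0$. For small $\epsilon$, the uniform $\bar\theta$ and $B=\epsilon XM$ define a positive $\theta$ of rank $R$. A bounded infinite set of secants at $X$ makes $[\theta]$ infinite. A nonzero tangent at $X$ destroys first-order identifiability.

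We use two standard facts. The first follows from the fibre dimension theorem for semialgebraic sets (Bochnak et al., 1998).

**Lemma 2.** Consider a semialgebraic family of subsets of a real vector space, indexed by a semialgebraic set $\mathcal S$. If each subset has codimension greater than $\dim\mathcal S$, their union is Lebesgue-null.

The second is a Borsuk–Ulam theorem for products of spheres (cf. Fadell and Husseini, 1988).

**Lemma 3.** Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. Let finitely many continuous $\mathbb F$-valued functions $f_j$ on a product of unit spheres of $\mathbb F^d$ satisfy $f_j(\omega_1v_1,\omega_2v_2,\dots)=\prod_i\omega_i^{a_{ji}}f_j(v)$ for all unit scalars $\omega_i$. Call $\sum_ia_{ji}t_i$ the *weight* of $f_j$. Multiply the weights, modulo 2 if $\mathbb F=\mathbb R$ and over $\mathbb Z$ otherwise. If the product has a monomial with all exponents at most $d-1$, then the $f_j$ have a common zero.

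*Proof.* The $f_j$ form a section of a sum of line bundles over a product of projective spaces. The cohomology ring is the polynomial ring in the $t_i$ modulo the $t_i^d$. Up to sign, the product of weights is the top Stiefel–Whitney or Chern class. A section without zeros would force that class to vanish. ∎

### 3.1 Proof of Theorem 1

For a subspace $W\subseteq\mathbb R^d$, define the linear space
$$N(W)=\{y\perp W:\ T(y,w,w)=0\text{ for all }w\in W\}.$$
It consists of those $y$ for which $\langle y,\xi\rangle$ is uncorrelated with every polynomial of degree at most two in the projection of $\xi$ on $W$. It can only grow when $W$ shrinks.

**Lemma 4.** Let $m=3$.

(i) If $D$ is a secant or tangent at $B$, then $\operatorname{Im}D\subseteq N(B\ker D)$. Moreover $\dim B\ker D\ge\operatorname{rank}B-\operatorname{rank}D$.

(ii) For $\ell\ne0$, the map $y\ell$ is a tangent at $B$ if and only if $y\in N(\operatorname{Im}B)$.

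*Proof.* Differentiate the defining identities at a point $w\in\ker D$ in a direction $u$. In both cases this gives $\langle Bw,Du\rangle=0$ and $T(Bw,Bw,Du)=0$. The dimension bound is rank–nullity. Part (ii) follows from
$$\Phi'(B)(y\ell)=\ell(u)\,\big(2\langle y,Bu\rangle,\ 3T(y,Bu,Bu)\big).\tag{1}$$
∎

The next two lemmas are proved in the appendix.

**Lemma 5.** Let $K\ge100$. For almost every $T$, every subspace $W$ satisfies the following.

(a) If $\dim W\ge K/2-3$, then $\dim N(W)\le2$.

(b) If $\dim W\ge K/2$, then $\dim N(W)\le1$.

(c) If $\dim W\ge K/2-1$, there are no orthonormal $y_1,y_2\in N(W)$ such that $T(\zeta,\zeta,\cdot)$ vanishes on $W$, where $\zeta=y_1+\mathrm iy_2$.

(d) If $2\dim W\ge d+\sqrt{2K}$, then $N(W)=0$.

**Lemma 6.** Let $m=3$ and $K\ge100$. For almost every $T$, all secants and tangents at all maps of rank at least $K/2+1$ have rank at most 2.

Fix $T$ satisfying both lemmas, and put $r=\operatorname{rank}B=R-1$.

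*Part 1.* Here $r\ge K/2+1$. We first show that the images of all secants at $B$ lie in one plane.

Suppose not. Then there are secants $D_i$ whose images span at least three dimensions and whose ranks sum to at most four: take one of rank two and one more, or three of rank one. The space $W=B(\bigcap_i\ker D_i)$ has dimension at least $r-4$, and $N(W)$ contains all these images. This contradicts Lemma 5(a).

Let $y_1,y_2$ be an orthonormal basis of such a plane, and put $\zeta=y_1+\mathrm iy_2$. Write
$$Bu=B_0u+\lambda(u)\zeta+\overline{\lambda(u)\zeta},$$
where $B_0u$ is orthogonal to the plane and $\lambda$ is a linear form with complex coefficients. Every equivalent map has the same $B_0$. By the degree-two equation, its form $\lambda'$ satisfies $\lambda'\bar\lambda'=\lambda\bar\lambda$. If $\lambda=0$ we are done. Otherwise, unique factorization gives $\lambda'=\omega\lambda$ or $\lambda'=\omega\bar\lambda$ with $|\omega|=1$.

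Suppose the class has 13 members. Then seven have the form $\omega\lambda_1$ for the same $\lambda_1\in\{\lambda,\bar\lambda\}$. For each $u$, the function
$$\omega\mapsto T\big(B_0u+\omega\lambda_1(u)\zeta+\overline{\omega\lambda_1(u)\zeta}\big)$$
is a trigonometric polynomial of degree at most three that takes one value seven times. It is therefore constant. Its coefficients of $\omega^2$ and $\omega$ give
$$\lambda_1^2\,T(\zeta,\zeta,B_0u)\equiv0,\qquad\lambda_1\big[T(\zeta,B_0u,B_0u)+|\lambda_1|^2T(\zeta,\zeta,\bar\zeta)\big]\equiv0.$$
Cancel the leading powers of $\lambda_1$ and restrict to its real kernel, which has codimension at most two. The space $W=B\ker\lambda_1$ has dimension at least $K/2-1$ and violates Lemma 5(c).

*Part 2.* Here $r\ge K/2+2$. By Lemmas 4(i), 5(b) and 6, every secant or tangent has rank at most one.

Let $y\ell$ and $y'\ell'$ be nonzero secants with $|y|=|y'|=1$. Both vectors lie in $N(B(\ker\ell\cap\ker\ell'))$, so $y'=\pm y$ by Lemma 5(b). The identity $|Bu+\ell(u)y|^2=|Bu|^2$ forces $\ell(u)=-2\langle y,Bu\rangle$, and similarly for $\ell'$. Hence there is at most one nonzero secant.

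*Part 3.* The hypothesis implies that of part 2. A nonzero secant or tangent thus has rank one. It gives $N(W)\ne0$ for a space $W$ with $2\dim W\ge2(r-1)\ge d+\sqrt{2K}$, contradicting Lemma 5(d). ∎

### 3.2 Proof of Theorem 2

Put $s=\lceil K/2\rceil-2$. Then $d=2s+3$ for even $K$, and $d=2s+2$ for odd $K$. We seek orthonormal vectors $y_1,y_2,x_1,\dots,x_s$ such that, with $\zeta=y_1+\mathrm iy_2$,
$$T(\zeta,x_j,x_k)=0,\qquad T(\zeta,\zeta,x_j)=0,\qquad T(\zeta,\zeta,\zeta)=T(\zeta,\zeta,\bar\zeta)=0\tag{2}$$
for all $j,k$. The last pair of equations says that $T$ vanishes on the plane of $y_1,y_2$.

If (2) holds and $w$ is in the span of the $x_j$, then
$$T(w+\alpha y_1+\beta y_2)=T(w)+3(\alpha^2+\beta^2)\,T(y_1,y_1,w).$$
Rotations of that plane therefore preserve $T_2$ and $T$ on a space of dimension $s+2$. Let $X$ embed an $(R-1)$-dimensional subspace of it that contains $y_1$. The rotations give a circle of secants at $X$. So (2) yields part 1 for all $2\le R\le s+3=R_*-1$.

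We apply Lemma 3 over $\mathbb R$, with variables $a,b,t_j$ for $y_1,y_2,x_j$.

| Functions | Weights |
|---|---|
| $\langle y_1,y_2\rangle$; $\langle x_j,x_k\rangle$ for $j<k$ | $a+b$; $t_j+t_k$ |
| $\langle y_1,x_j\rangle$; $\langle y_2,x_j\rangle$ | $a+t_j$; $b+t_j$ |
| $T(y_1,x_j,x_k)$; $T(y_2,x_j,x_k)$ for $j\le k$ | $a+t_j+t_k$; $b+t_j+t_k$ |
| $T(y_1,y_1,x_j)-T(y_2,y_2,x_j)$; $T(y_1,y_2,x_j)$ | $t_j$; $a+b+t_j$ |
| the four coefficients of $T$ on the plane | $a,b,a,b$ |

Modulo 2, the product of weights is $(a+b)(ab)^{s+2}\Delta F$, where
$$\Delta=\prod_{j<k}(t_j-t_k),\qquad F=\prod_{j<k}(a+t_j+t_k)(b+t_j+t_k)\prod_kg(t_k),$$
and $g(t)=t(t+a)(t+b)(t+a+b)$.

Let $c(a,b)$ be the coefficient of $t_1^{d-1}t_2^{d-2}\cdots t_s^{d-s}$ in $\Delta F$, computed over $\mathbb Z$. Since $\Delta F$ is alternating, the coefficient of $(t_1\cdots t_s)^{d-1}$ in $\Delta^2F$ is $\pm s!\,c(a,b)$. On the other hand, Vandermonde's formula gives
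$$\Delta^2F=\det\big[t_k^i(t_k+a)^i\big]_{i,k}\ \det\big[t_k^j(t_k+b)^j\big]_{j,k}\ \prod_kg(t_k),\qquad0\le i,j\le s-1.$$
Expanding both determinants, as in Andréief's identity, shows that the same coefficient is $s!\det A$. Here $A_{ij}$ is the coefficient of $t^{d-1}$ in
$$t^{i+j+1}(t+a)^{i+1}(t+b)^{j+1}(t+a+b).$$
Thus $c=\pm\det A$.

The last polynomial is monic of degree $2(i+j)+4$, and $d-1\ge2s+1$. Hence $A_{ij}=0$ for $i+j<s-1$, and
$$c(a,b)=\pm\prod_{i+j=s-1}A_{ij}.$$

- If $K$ is even, then $d-1=2s+2$ and each factor equals 1. The product of weights has a monomial with exponents $s+3$ and $s+2$ in $a$ and $b$.
- If $K\equiv3\pmod4$, then $d-1=2s+1$ and $s$ is even. Each factor equals $(i+2)a+(j+2)b$ with $i+j$ odd, so $c\equiv(ab)^{s/2}$ modulo 2. We obtain a monomial with exponents $3s/2+3$ and $3s/2+2$ in $a$ and $b$.

In both cases all exponents are at most $d-1$, because $s\ge4$. Lemma 3 solves (2) for every $T$.

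The remaining claims use the following proposition, proved in the appendix.

**Proposition 1.** Let $K\ge100$. Each of the following holds on a nonempty open set of cubics $T$.

(i) For odd $K$, the system (2) has an orthonormal solution.

(ii) For $2R\le K+\sqrt{2K}-3$, some $W$ of dimension $R-1$ has $N(W)\ne0$.

By Lemma 4(ii), statement (ii) supplies a nonzero tangent at an embedding of $W$. It remains to realize these cubics by mixing laws.

Both properties are invariant under scaling $T$, so they hold on open cones. The uniform law on a ball inside the simplex has $T=0$. Multiply its density by $1+q$, where $q$ is a small cubic polynomial orthogonal to all polynomials of lower degree. This preserves the mean and covariance and produces every sufficiently small $T$. Since $T$ depends continuously on the moments, each cone yields an open set of laws. ∎

### 3.3 Proof of Theorem 3

*Part 1.* Put $r=R-1$ and $H=\binom{r+m-2}{m-1}$, so that $H\ge(r+1)d$. Suppose $D\ne0$ is a secant or tangent at a map $B$ of rank at least $r$.

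Restrict to a generic $r$-dimensional subspace and change basis. We may then assume that $B=X$ is a $d\times r$ matrix with orthonormal columns, and still $D\ne0$. We fix one such basis for each $r$-dimensional subspace of $\mathbb R^d$, semialgebraically.

Write $X+D$ in the secant case, or $D$ in the tangent case, as $XG+Z$ with $X^\top Z=0$. Put $k=\operatorname{rank}Z$. The pairs $(X,D)$ that satisfy the degree-two equation form a set of dimension at most
$$r(d-r)+r^2+k(d-k)=(r+k)d-k^2.$$
The equations of degrees $m-1$ and $m$ are linear in $(T_{m-1},T_m)$. By Lemma 2, it suffices to show that their rank exceeds this dimension.

If $k=0$, then $G$ is orthogonal and not the identity, or skew-symmetric and nonzero. Diagonalize it over $\mathbb C$, with first eigenvalue $\lambda_1\ne1$ or $\lambda_1\ne0$ respectively. The equations multiply the coefficient of $u^\alpha$ in $T_j\circ X$ by $\lambda^\alpha-1$ or by $\sum_i\alpha_i\lambda_i$. For each of the $H$ monomials $u^\alpha$ of degree $m-1$, the multiplier of $u^\alpha$ or of $u_1u^\alpha$ is nonzero. The rank is at least $H>rd$.

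If $k\ge1$, take $T_j(x)=\sum_i\langle z_i,x\rangle g_i(x)$ with $z_i\in\operatorname{Im}Z$. The left side of the degree-$j$ equation becomes
$$\sum_i\langle z_i,Zu\rangle\,g_i((X+D)u)\qquad\text{or}\qquad\sum_i\langle z_i,Zu\rangle\,g_i(Xu).$$
In each case the map inside $g_i$ is an isometry, so every form vanishing on $\ker Z$ arises. The rank is at least $P(r)-P(r-k)$, where
$$P(x)=\binom{x+m-2}{m-1}+\binom{x+m-1}{m}.$$
This bound is concave in $k$. It is at least $H\ge(r+1)d$ at $k=1$, and at least $2H\ge2rd$ at $k=r$. Hence it is at least $(r+k)d$ throughout, as required.

*Part 2.* Write $r=2s+2$ and $J=\binom{r+m-2}{m-2}$. Thus $J$ counts the monomials of degree at most $m-2$ in $r$ variables.

For unit vectors $\zeta_0,\dots,\zeta_s\in\mathbb C^d$, put $\eta_i=\zeta_i^\top\xi$. Impose $\zeta_i^\top\zeta_j=0$ for $i\le j$ and $\zeta_i^\top\bar\zeta_j=0$ for $i<j$. Also impose
$$\mathbb E\prod_i\eta_i^{\alpha_i}\bar\eta_i^{\beta_i}=0\qquad\text{whenever }3\le|\alpha|+|\beta|\le m\text{ and }\alpha_0>\beta_0.$$
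All weights are nonzero. In the lexicographic order with $t_0$ last, the leading monomial of their product is the product of their leading monomials. We bound its exponents.

For $i\ge1$, the variable $t_i$ occurs in $r-1$ orthogonality weights. It occurs in at most $2J$ moment weights, since the monomial must be divisible by $\eta_0\eta_i$ or $\eta_0\bar\eta_i$.

The variable $t_0$ leads in one orthogonality weight, and in the moment weights with $\alpha_i=\beta_i$ for all $i\ge1$. Those with some such $\alpha_i>0$ are determined by $\eta_0^{\alpha_0-1}\bar\eta_0^{\beta_0}\prod_{i\ge1}\eta_i^{\alpha_i}$, so there are at most $J$ of them. The others number $\sum_{j=3}^m\lceil j/2\rceil\le\binom m2\le J$.

Every exponent is therefore at most $2J+r-1\le d-1$, and Lemma 3 gives a solution. The real and imaginary parts of the $\zeta_i$ form an orthogonal basis of an $r$-dimensional space. By conjugation, the moments with $\alpha_0<\beta_0$ vanish too. So the rotations $\zeta_0\mapsto\omega\zeta_0$ preserve $T_2,\dots,T_m$ on that space, and we conclude as in Section 3.2. ∎

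### 3.4 Proof of Theorem 4

Let $\hat p$ be the empirical distribution of the documents. Then
$$\mathrm{KL}(\hat p\|p_{\hat\theta_n,m})\le\mathrm{KL}(\hat p\|p_{\theta,m})\le\chi^2(\hat p\|p_{\theta,m}),$$
and the last term has mean at most $V^m/n$. Pinsker's inequality gives
$$\mathbb E_\theta\|p_{\hat\theta_n,m}-p_{\theta,m}\|_1\le2\sqrt{2V^m/n}.\tag{3}$$

*Part 1.* Let $Q(Y)$ be the term of $\Phi(B+Y)$ that is quadratic in $Y$. We claim that
$$Q(Y)\notin\operatorname{Im}\Phi'(B)\quad\text{for every nonzero tangent }Y.\tag{4}$$
By the proof of Theorem 1(2), $Y=y\ell$ with $y\in N(\operatorname{Im}B)$. Hence $Q(Y)=\ell^2\,(|y|^2,\ 3T(y,y,Bu))\ne0$.

Suppose $\Phi'(B)Z=Q(Y)$. Let $B_1,Z_1$ be the restrictions of $B,Z$ to $\ker\ell$, and put $W=\operatorname{Im}B_1$. Then $\dim W\ge K/2+1$, so $N(W)=\mathbb Ry$ by Lemma 5(b).

The map $Z_1$ is a tangent at $B_1$, so it has rank at most two by Lemma 6. Its image and $y$ both lie in $N(B_1\ker Z_1)$, which has dimension at most two by Lemma 5(a). Hence $Z_1=y\ell_1+z\ell_2$ for some $z$ and some linear forms $\ell_1,\ell_2$. Since $y\ell_1$ is a tangent at $B_1$, so is $z\ell_2$. Lemma 4(ii) then shows that $\operatorname{Im}Z_1\subseteq\mathbb Ry$.

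After subtracting a tangent $y\ell'$ from $Z$, we may assume $Z_1=0$, that is, $Z=z'\ell$. Apply (1) to $\Phi'(B)Z=Q(Y)$, cancel one factor $\ell$, and restrict to $\ker\ell$. This gives $z'\in N(W)=\mathbb Ry$. But then $\Phi'(B)Z=0$, a contradiction. This proves (4).

It follows that $\|\Phi(B+D)-\Phi(B)\|\ge c\|D\|^2$ for small $D$ and some $c>0$. Otherwise there are $D_j\to0$ with
$$\Phi'(B)D_j+Q(D_j)=o(\|D_j\|^2),\qquad D_j/\|D_j\|\to Y.$$
Dividing by $\|D_j\|$ shows that $Y$ is a tangent. Dividing by $\|D_j\|^2$ puts $Q(Y)$ in the closed subspace $\operatorname{Im}\Phi'(B)$, contradicting (4).

All members of $[\theta]$ have the same rank, since they share $|Bu|^2$. So the local inequality holds at each of them. Lemma 1 and compactness of $\Theta$ give $L(\theta',\theta)^2\le C_\theta\|p_{\theta',3}-p_{\theta,3}\|_1$ for all $\theta'$. Now apply (3).

*Part 2.* Tangents have rank at most one, so there is a unit vector $y\in N(\operatorname{Im}B)$. Choose $u_0\ne0$ with $\theta u_0=0$. It is not a multiple of $\mathbf 1$, so some $\ell$ has $\ell(\mathbf 1)=0$ and $\ell(u_0)=1$.

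Let $\theta_t$ correspond to $(\bar\theta,B+ty\ell)$ for small $t>0$. Since $y\ell$ is a tangent and $\theta$ is positive, $\chi^2(p_{\theta_t,3}\|p_{\theta,3})=O(t^4)$.

By Lemma 1, every $\theta'\in[\theta]$ has $\theta'u_0=0$, while every $\theta''\in[\theta_t]$ has $|S^\top\theta''u_0|=t$. The first property is invariant under relabelling. The two classes are therefore at $d_{\mathsf W}$-distance at least a constant times $t$. Le Cam's two-point inequality, with $t$ a small multiple of $n^{-1/4}$, gives the claim.

*Part 3.* By (3), it suffices to bound $\|p_{\theta',m}-p_{\theta,m}\|_1/\|\theta'-\theta\|_1$ away from zero when $\sigma_R(\theta)\ge\sigma$. Suppose the ratio tends to zero along a convergent sequence of pairs. The two limits are equivalent and one has rank at least $R$, so they coincide. A limit point of the normalized differences then violates first-order identifiability there. ∎

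## Appendix A. Missing proofs

### A.1 Proof of Lemma 5

For (a)–(c), it suffices to treat the least allowed dimension $w$ of $W$. Pairs of orthogonal subspaces $(\mathcal Y,W)$ of dimensions $j$ and $w$ form a manifold of dimension $(w+j)(d-j)-w^2$.

In an adapted basis, the inclusion $\mathcal Y\subseteq N(W)$ sets $jw(w+1)/2$ distinct coefficients of $T$ to zero. The extra condition in (c) depends only on the pair, and adds $2w$ independent equations.

| Part | $j$ | $w$ | $d$ at most | Dimension at most | Equations |
|---|---|---|---|---|---|
| (a) | 3 | $\lceil K/2\rceil-3$ | $2w+5$ | $w^2+8w+6$ | $3w(w+1)/2$ |
| (b) | 2 | $\lceil K/2\rceil$ | $2w-1$ | $w^2+w-6$ | $w^2+w$ |
| (c) | 2 | $\lceil K/2\rceil-1$ | $2w+1$ | $w^2+3w-2$ | $w^2+3w$ |

Since $w\ge47$, Lemma 2 applies in each row.

For (d), fix a unit vector $y$. The map $T\mapsto T(y,\cdot,\cdot)$ is onto the symmetric matrices. Those of corank at least $\kappa=\lceil\sqrt{2K}\rceil$ have codimension $\kappa(\kappa+1)/2>d-1$. By Lemma 2, for almost every $T$ all these matrices have corank less than $\sqrt{2K}$. A quadratic form on $\mathbb R^d$ that vanishes on $W$ has corank at least $2\dim W-d$. This proves (d). ∎

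### A.2 Proof of Lemma 6

Put $r=\lceil K/2\rceil+1$, so $r\ge51$ and $d\le2r-3$. Suppose a secant or tangent has rank at least three. Restrict to a generic $r$-dimensional subspace, as in Section 3.3. We may then assume that $B=X$ is the chosen orthonormal basis of an $r$-dimensional space, and that $k=\operatorname{rank}D\ge3$.

Put $s=r-k$. The pairs $(X,D)$ that satisfy the degree-two equation form a set of dimension at most
$$r(d-r)+k(d+r-k)\le s^2+5ks+3k^2-3s-6k.\tag{5}$$
We bound from below the rank of the degree-three equation, viewed as a linear system in $T$. We test it on $T=g\circ\Pi$, where $g$ is a cubic on $\mathbb R^r$ and $\Pi X=I$.

*Secants.* Take $\Pi=X^\top$ and $G=X^\top(X+D)$. The system becomes $g\circ G-g=0$. Since $X+D$ is an isometry, $G$ is a contraction and $|Du|^2=2|u|^2-2\langle u,Gu\rangle$. The fixed space of $G$ is thus $\ker D$, which $G^\top$ also fixes. Hence $G=I_s\oplus G_1$, and the real eigenvalues of $G_1$ lie in $[-1,1)$.

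*Tangents.* Here $X^\top D$ is skew-symmetric. Put $Z=D-XX^\top D$, $\Pi=(X+Z)^\top$ and $G=\Pi D=X^\top D+Z^\top Z$. The system becomes $\langle\nabla g(u),Gu\rangle=0$. Since $\langle u,Gu\rangle=|Zu|^2$, both $G$ and $G^\top$ have kernel $\ker D$. Hence $G=0_s\oplus G_1$, and the real eigenvalues of $G_1$ are positive.

Triangularize $G$ over $\mathbb C$, with eigenvalues $\lambda_i$. The operator acting on $g$ has one eigenvalue for each monomial $u_au_bu_c$. It equals $\lambda_a\lambda_b\lambda_c-1$ for secants and $\lambda_a+\lambda_b+\lambda_c$ for tangents. It is nonzero for the $ks(s+1)/2$ monomials with exactly one factor from the block $G_1$.

Next consider the $k^3$ ordered triples from that block. A triple of real eigenvalues never gives zero. On the other triples, replacing the first non-real eigenvalue by its paired conjugate is an involution. It sends a triple that gives zero to one that does not. So at least $k^3/2$ ordered triples, and hence at least $k^3/12$ monomials, give nonzero values.

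The rank is therefore at least $ks(s+1)/2+k^3/12$. Its excess over (5), multiplied by $12/k$, is at least
$$6(1-2/k)s^2-54s+(k-18)^2-252.$$
If $3\le k\le11$, then $s\ge40$ and this is at least $2s(s-27)-252>0$. If $k\ge12$, then by Cauchy–Schwarz it is at least
$$5(s-5.4)^2+(k-18)^2-397.8\ \ge\ \tfrac56(r-23.4)^2-397.8\ >\ 0.$$
Lemma 2, applied for each $k$, completes the proof. ∎

### A.3 Proof of Proposition 1

*(i)* Here $d=2s+2$. Fix an orthonormal basis $y_1,y_2,x_1,\dots,x_s,z_1,\dots,z_s$. Define a real cubic by
$$T(x_j,x_j,x_j)=1,\quad T(\zeta,x_j,z_j)=\tau_j,\quad T(\zeta,\zeta,z_j)=c_j,\quad T(\zeta,\bar\zeta,z_j)=e_j,$$
with all coefficients not determined by these equal to zero. Here $\tau_j=1+\mathrm i\epsilon j$ with $\epsilon>0$, $c_j\in\mathbb C$ and $e_j\in\mathbb R$. This cubic satisfies (2).

By the implicit function theorem, it suffices to show that the derivative of (2) along orthonormal frames is onto. Use the velocities
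$$\dot\zeta=\sum_j(\alpha_jx_j+\beta_jz_j),\qquad\dot x_j=\sum_k\phi_{jk}z_k-\operatorname{Re}(\bar\alpha_j\zeta),$$
with $\alpha_j,\beta_j$ complex and $\phi_{jk}$ real. The first two families in (2) have derivatives
$$\phi_{jk}\tau_k+\phi_{kj}\tau_j\ \ (j<k),\qquad\alpha_j+2\phi_{jj}\tau_j,\qquad2\beta_j\tau_j+\sum_k\phi_{jk}c_k.$$
Any two of the $\tau_j$ are independent over $\mathbb R$. So these derivatives can be prescribed freely, whatever the $\phi_{jj}$ are, by solving for the off-diagonal $\phi_{jk}$, then $\alpha$, then $\beta$.

The last pair in (2) has derivative $\sum_j(3\beta_jc_j,\ 2\beta_je_j+\bar\beta_jc_j)$. Varying $\phi_{jj}$ while keeping the earlier derivatives fixed changes it by real multiples of
$$\big(3c_j^2/\tau_j,\ \ 2e_jc_j/\tau_j+|c_j|^2/\bar\tau_j\big).$$
Take $(c_j,e_j)=(1,0),(\mathrm i,0),(1+\mathrm i,0),(\mathrm i,1)$ for $j\le4$. As $\epsilon\to0$, these four vectors tend to $(3,1)$, $(-3,1)$, $(6\mathrm i,2)$ and $(-3,1+2\mathrm i)$. The limits span $\mathbb C^2$ over $\mathbb R$, so the derivative is onto for small $\epsilon$.

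*(ii)* Put $\kappa=\lfloor\sqrt{2K}\rfloor-2$, so that $\binom{\kappa+1}2\le d-1-\kappa$ and $2R\le d+\kappa$. Use coordinates $(x_0,z,w)\in\mathbb R\times\mathbb R^\kappa\times\mathbb R^{d-1-\kappa}$. Assign distinct indices $\iota(a,b)$ to the pairs $a\le b$, and set
$$T_0=x_0^3+x_0\sum_j(-1)^jw_j^2+\sum_{a\le b}w_{\iota(a,b)}z_az_b.$$
For $y_0=(1,0,0)$, the quadratic form $\partial_{y_0}T_0$ has the $z$-space as its kernel. Its numbers of positive and negative eigenvalues differ by at most one.

Consider the Schur complement of the $(x_0,w)$ block in $\partial_yT$. It vanishes at $(T_0,y_0)$. Its derivative along the $w_{\iota(a,b)}$ coordinate of $y$ is the form $z_az_b$, so its derivative in $y$ is onto.

By the implicit function theorem, every $T$ near $T_0$ has a $y$ near $y_0$ for which $\partial_yT$ has the same corank and inertia. This form vanishes on a subspace of dimension $\lfloor(d+\kappa)/2\rfloor\ge R$. The intersection of that subspace with $y^\perp$ contains the required $W$. ∎

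## References

- Allman, E., Matias, C. and Rhodes, J. (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* 37.
- Anandkumar, A., Foster, D., Hsu, D., Kakade, S. and Liu, Y.-K. (2012). A spectral algorithm for latent Dirichlet allocation. *NIPS*.
- Anandkumar, A., Ge, R., Hsu, D., Kakade, S. and Telgarsky, M. (2014). Tensor decompositions for learning latent variable models. *JMLR* 15.
- Anandkumar, A., Hsu, D., Janzamin, M. and Kakade, S. (2015). When are overcomplete topic models identifiable? *JMLR* 16.
- Balabdaoui, F., Slawski, M. and Steffani, J. (2025). Identifiability in unlinked linear regression: some results and open problems. arXiv:2507.14986.
- Balan, R., Casazza, P. and Edidin, D. (2006). On signal reconstruction without phase. *Appl. Comput. Harmon. Anal.* 20.
- Blei, D., Ng, A. and Jordan, M. (2003). Latent Dirichlet allocation. *JMLR* 3.
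- Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.
- Chen, J. (1995). Optimal rate of convergence for finite mixture models. *Ann. Statist.* 23.
- Connelly, R. and Whiteley, W. (1996). Second-order rigidity and prestress stability for tensegrity frameworks. *SIAM J. Discrete Math.* 9.
- Do, D., Chakraborty, S., Terhorst, J. and Nguyen, X. (2025). Dirichlet moment tensors and the correspondence between admixture and mixture of product models. arXiv:2509.25441.
- Dol'nikov, V. and Karasev, R. (2011). Dvoretzky type theorems for multivariate polynomials and sections of convex bodies. *Geom. Funct. Anal.* 21.
- Fadell, E. and Husseini, S. (1988). An ideal-valued cohomological index theory with applications to Borsuk–Ulam and Bourgin–Yang theorems. *Ergodic Theory Dynam. Systems* 8.
- Kruskal, J. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions. *Linear Algebra Appl.* 18.
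- Nguyen, V. and Ho, N. (2026). The geometry of identifiability and recovery in categorical admixture models. arXiv:2612.41741.
- Wang, Y. (2019). Convergence rates of latent topic models under relaxed identifiability conditions. *Electron. J. Statist.* 13. Lemma numbers refer to arXiv:1710.11070.
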